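# Dimension-free approximation of solutions of many-particle equations in Barron space via Green's functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems of many interacting particles are a principal source of high-dimensional PDEs. Existing Barron space theory does not handle them, because it requires Barron coefficients and uses norms that grow with the number of particles. We study linear Kolmogorov equations for $N$ particles of a fixed dimension. Each particle has its own, possibly degenerate, noise and a Green's function that is Hölder continuous in the starting point. The forces act in the directions of the noise. Each force, the potential and the data are sums of bounded *measurable* functions of at most $k$ particles, with a bound on the sum of their supremum norms.

For every time horizon $T$, we prove that the solution is uniformly $\varepsilon$-close on $[-1,1]^d$ to a function of Barron norm $O(\varepsilon^{-\gamma})$. Here $\gamma=e^{O(1+T)}$, and no constant depends on the dimension. Consequently, two-layer networks of polynomial, dimension-free width approximate the solution in mean square. For the elliptic equation with damping $\mu$, the bound is $\exp(O(\varepsilon^{-C/\mu}\log(2/\varepsilon)))$. A smooth example shows that both Barron norm bounds have the optimal form: $\gamma$ must grow exponentially in $T$, and the elliptic bound must be a stretched exponential.

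## 1 Introduction and main results

### 1.1 Introduction

A function in Barron space can be approximated by two-layer networks at a rate that does not depend on the dimension (Barron, 1993; E et al., 2022). To justify such networks as PDE solvers, one therefore wants to place the solution in, or near, a Barron ball whose radius is controlled as $d\to\infty$.

E & Wojtowytsch (2022) did this for the heat equation and other model problems. For elliptic equations with Barron coefficients, Chen et al. (2021) constructed approximations of norm $(d/\varepsilon)^{C\log(1/\varepsilon)}$. Regularity in spectral Barron spaces is now known for several classes of elliptic and parabolic equations with variable coefficients (Chen et al., 2026; Choi et al., 2026; Ji & Wang, 2026). In all these results the coefficients belong to a Barron class.

Our starting point is the paper *Representation of solutions of second-order linear equations in Barron space via Green's functions*, cited below as [GF]. It proposes that Green's functions make Barron regularity of the coefficients unnecessary, and it asks about degenerate equations from kinetic theory. Its main theorems assert that VMO coefficients give Barron solutions, with norms growing at most like $t^3$ in the parabolic case. These theorems do not hold as stated; Appendix D gives a short counterexample. The underlying questions remain. Which equations with rough coefficients have solutions that are accessible to two-layer networks, and how does the cost grow with time?

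We answer these questions for particle systems whose interactions are bounded and involve few particles at a time. Each particle feels a force of order one, so the full drift has Euclidean length of order $\sqrt N$. Treating it directly as a perturbation costs a factor $e^{CNT}$. Our contributions are as follows.

1. **Parabolic equations.** For measurable few-body forces and data, we obtain a bound that is polynomial in $1/\varepsilon$ and independent of $d$, at every fixed time. The interactions need not be small, local, symmetric or reversible. Kinetic equations are included.
2. **Elliptic equations.** Under the same assumptions, we obtain a dimension-free stretched exponential bound.
3. **Lower bounds.** One system with trigonometric coefficients shows that neither bound can be improved in form. For this system, the Barron norm of the exact parabolic solution exceeds any given power of $d$ once $T$ is large.

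### 1.2 Barron norm estimates for parabolic equations

Let $d=\nu N$, and write $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^\nu$. For $J\subset\{1,\dots,N\}$, set $x_J=(x_j)_{j\in J}$. Consider

$$
\mathcal Lu=\sum_{i=1}^N\Big(\tfrac12\operatorname{tr}\big(\Sigma_i\Sigma_i^\top D_i^2u\big)+c_i\cdot D_iu\Big)+\sum_{i=1}^N(\Sigma_ib_i)\cdot D_iu-qu. \tag{1}
$$

The coefficients $\Sigma_i(t,x_i)\in\mathbb R^{\nu\times\nu}$ and $c_i(t,x_i)\in\mathbb R^\nu$ describe free particles. The forces $b_i(t,x)\in\mathbb R^\nu$ and the potential $q(t,x)$ couple them.

**Assumptions 1** (Free particles). *The functions $\Sigma_i,c_i$ are Borel and locally bounded. From every starting time and point, the equation*

$$dX_i=c_i(t,X_i)\,dt+\Sigma_i(t,X_i)\,dW_i$$

*has a global weak solution $(X_i,W_i)$, unique in law. Let $G_i(\tau,y,\cdot)$ be its Green's function, that is, the law of $X_i(\tau)$ when $X_i(0)=y$. For some $\alpha\in(0,1]$ and $\Lambda>0$,*

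$$
\|G_i(\tau,y,\cdot)-G_i(\tau,y',\cdot)\|_{TV}\le\Lambda\,\frac{|y-y'|^\alpha}{\tau}\qquad(0<\tau\le1,\ y,y'\in\mathbb R^\nu). \tag{2}
$$

Let $\mathcal F(k,M)$ be the class of scalar or vector functions of the form

$$
\varphi=\sum_{|J|\le k}\varphi_J(t,x_J),\qquad \varphi_J\ \text{Borel},\qquad\sum_J\sup|\varphi_J|\le M.
$$

**Assumptions 2** (Interactions and data). *For some $k\ge1$ and $M>0$, each $b_i$ belongs to $\mathcal F(k,M)$. Moreover, $0\le q\in\mathcal F(k,M)$ and $f,g\in\mathcal F(k,1)$.*

We write the parabolic problem in backward form:

$$
\partial_tu+\mathcal Lu+f=0\quad\text{in }(0,T)\times\mathbb R^d,\qquad u(T,\cdot)=g. \tag{3}
$$

Reversing time turns $u(0,\cdot)$ into the value at time $T$ of an initial value problem.

**Definition 1** (Solution of equation 3). *Let $\mathbb E_{s,x}$ refer to independent free particles started from $x$ at time $s$. For bounded Borel $\varphi$, put*

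$$
U_{s,t}\varphi(x)=\mathbb E_{s,x}\Big[\varphi(X(t))\exp\Big(\sum_i\int_s^tb_i\cdot dW_i-\frac12\sum_i\int_s^t|b_i|^2-\int_s^tq\Big)\Big],
$$

*where the coefficients are evaluated along $X$. The solution of equation 3 is*

$$u(s,\cdot)=U_{s,T}g+\int_s^TU_{s,t}f(t,\cdot)\,dt.$$

By Girsanov's theorem and Itô's formula, every bounded classical solution has this form.

Throughout, $\Omega=[-1,1]^d$, and $\|\cdot\|_{\mathcal B}$ is the ReLU Barron norm on $\Omega$, recalled in Section 2.1. We estimate

$$
\mathcal K(\psi,\varepsilon)=\inf\Big\{\|v\|_{\mathcal B}:\ \sup_\Omega|\psi-v|\le\varepsilon\Big\}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C=C(\nu,k,M,\alpha,\Lambda)$ such that, for all $N\ge1$, $T>0$ and $0<\varepsilon<1$,*

$$
\mathcal K(u(0,\cdot),\varepsilon)\le\Big(\frac{2}{\varepsilon\min\{1,T\}}\Big)^{\gamma},\qquad\gamma=Ce^{CT}. \tag{4}
$$

*For every probability measure $\rho$ on $\Omega$, some two-layer ReLU network approximates $u(0,\cdot)$ within $\varepsilon$ in $L_2(\rho)$ and has width at most the right-hand side of equation 4.*

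**Remark 1** (Examples and scope). Assumptions 1 hold in the following cases.

- The matrices $\Sigma_i\Sigma_i^\top$ are uniformly elliptic and bounded, VMO in $x_i$ and measurable in $t$, and the $c_i$ are uniformly bounded. Weak uniqueness is proved in Krylov (2007), and equation 2 follows from the Hölder estimate of Krylov & Safonov (1981). Since $\Sigma_i$ is invertible, the forces may point in any direction.
- Each $x_i$ is a position–velocity pair $(p_i,v_i)$, with free operator $v_i\cdot D_{p_i}+\Delta_{v_i}$. The explicit Gaussian kernel gives the bound $\min\{2,C|y-y'|\tau^{-3/2}\}$, which implies equation 2 with $\alpha=2/3$.

Assumptions 2 allow $b_i=\sum_jJ_{ij}K_{ij}(t,x_i,x_j)$ with arbitrary measurable $|K_{ij}|\le1$ and $\max_i\sum_j|J_{ij}|\le M$. This includes mean-field models, lattices and directed networks. There are two real restrictions: the second-order part does not couple different particles, and the data are few-body sums rather than general Barron functions.

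### 1.3 Barron norm estimates for elliptic equations

For time-independent coefficients and $\mu>0$, consider

$$
\mu u-\mathcal Lu=f\quad\text{in }\mathbb R^d. \tag{5}
$$

Its solution is $u=\int_0^\infty e^{-\mu t}U_{0,t}f\,dt$.

**Theorem 2.** *Under Assumptions 1 and 2, for all $N\ge1$ and $0<\varepsilon<1$,*

$$
\mathcal K(u,\varepsilon)\le\exp\big(C_\mu\,\varepsilon^{-C/\mu}\log(2/\varepsilon)\big).
$$

*Here $C=C(\nu,k,M,\alpha,\Lambda)$, and $C_\mu$ depends in addition only on $\mu$.*

### 1.4 Sharpness of the estimates

Take $d=2n$, with variables $(x,y)\in\mathbb R^n\times\mathbb R^n$, and set

$$
\bar p=\frac1n\sum_j\cos\pi x_j,\qquad\bar c=\frac1n\sum_j\cos y_j,\qquad\bar s=\frac1n\sum_j\sin y_j,
$$

$$
\mathcal L_n=\Delta+\sum_{i=1}^n\Big(\frac8n\sum_{j=1}^n\sin(y_j-y_i)+\bar c\,\bar s+\bar p\,\bar c^{\,2}\Big)\partial_{y_i}.
$$

This operator satisfies our assumptions with $\nu=1$, $k=3$ and $M=10$, and $\bar c^{\,2}\in\mathcal F(3,1)$.

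**Theorem 3.**

*(1) Let $u_n$ solve equation 3 with $\mathcal L=\mathcal L_n$, $f=0$ and $g=\bar c^{\,2}$. There is an absolute constant $T_0$ such that, for $T\ge T_0$ and $0<\varepsilon<\varepsilon_0(T)$,*

$$
\liminf_{n\to\infty}\mathcal K(u_n(0,\cdot),\varepsilon)\ge\varepsilon^{-e^{T/20}}.
$$

*For such $T$, we also have $\|u_n(0,\cdot)\|_{\mathcal B}\ge d^{\,e^{T/20}}$ for all sufficiently large $n$.*

*(2) Let $u_n$ solve equation 5 with $\mathcal L=\mathcal L_n$ and $f=\bar c^{\,2}$. For every $\mu>0$ there is $c_\mu>0$ such that, for $0<\varepsilon<\varepsilon_0(\mu)$,*

$$
\liminf_{n\to\infty}\mathcal K(u_n,\varepsilon)\ge\exp\big(c_\mu\,\varepsilon^{-1/(1+16\mu)}\big).
$$

These lower bounds concern the Barron norm. We make no claim about the width of networks with unrestricted weights.

**Remark 2** (Comparison with earlier results). The closest parabolic theory is that of Ji & Wang (2026). It allows a general principal part, which we do not. It needs spectral Barron coefficients of high order, and its norms sum over all components of a coefficient, so they typically grow with $N$ for a particle system. Jentzen et al. (2021) treat constant diffusion and Lipschitz drift with size polynomial in $d$ and $1/\varepsilon$, using deep networks. Theorem 1 uses one hidden layer, allows discontinuous forces and data, and has no dependence on $d$.

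**Remark 3** (Origin of the methods). Cluster expansions of the Girsanov density are known for weak coupling and short times (Minlos et al., 2000; Dereudre & Rœlly, 2005). Restarting a short-time expansion with geometrically growing truncation orders follows the pruning procedure of Bodineau et al. (2016). For quantum spin systems, Wild & Alhambra (2023) obtained a simulation cost of the same shape as equation 4 by analytic continuation. Lemma 2 uses the tensor decomposition behind sparse grids (Bungartz & Griebel, 2004). Reducing a network lower bound to one-dimensional approximation is in the spirit of Daniely (2017). Our additions are an expansion resolved dyadically in time, which extracts Barron bounds from measurable interactions, and the solvable example of Theorem 3.

## 2 Preliminaries

In Sections 2 and 3 and Appendices A and B, constants depend only on $\nu,k,M,\alpha,\Lambda$ unless stated otherwise. The norm $\|\cdot\|_\infty$ is the supremum over the whole space.

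### 2.1 Barron space

With $\sigma(s)=\max\{s,0\}$, let $\|v\|_{\mathcal B}$ be the infimum of $\int|a|(\|w\|_1+|w_0|)\,d\Pi$ over probability measures $\Pi$ such that

$$
v(x)=\int a\,\sigma(w\cdot x+w_0)\,\Pi(da,dw,dw_0)\quad\text{on }\Omega.
$$

This norm is countably subadditive and dominates $\sup_\Omega|v|$. Sampling from $\Pi$ gives the following standard fact (E et al., 2022).

**Proposition 1.** *For every probability measure $\rho$ on $\Omega$ and every $m\ge1$, some two-layer network $v_m$ of width $m$ satisfies $\|v-v_m\|^2_{L_2(\rho)}\le3\|v\|_{\mathcal B}^2/m$.*

For $0<\theta<1$ we use the interpolation norm

$$
\|\psi\|_\theta=\sup_{\kappa>0}\ \kappa^{-\theta}\inf_v\Big(\sup_\Omega|\psi-v|+\kappa\|v\|_{\mathcal B}\Big).
$$

It is also countably subadditive.

**Lemma 1.**

*(1) If $v(x)=\int e^{i\xi\cdot x}\hat v(\xi)\,d\xi$ is real, then $\|v\|_{\mathcal B}\le3\int(1+\|\xi\|_1)^2|\hat v|\,d\xi$. The integral may be taken in a subset of the coordinates.*

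*(2) We have $\|\psi\|_\theta\le(\sup_\Omega|\psi|)^{1-\theta}\|\psi\|_{\mathcal B}^\theta$. For $0<\varepsilon\le1$, we have $\mathcal K(\psi,\varepsilon)\le(\|\psi\|_\theta/\varepsilon)^{1/\theta}$.*

*(3) Let $\psi_t(x)$ be bounded, jointly Borel and continuous in $x\in\Omega$. Suppose that $\mathcal K(\psi_t,\varepsilon)\le K$ for all $t$, where $\varepsilon,K>0$. If $\varpi$ is a positive measure of mass at most $H$, then $\mathcal K(\int\psi_t\,d\varpi,2H\varepsilon)\le2HK$.*

*Proof.* (1) For $s\in[-1,1]$,

$$\phi(s)=\phi(-1)+\phi'(-1)\sigma(s+1)+\int_{-1}^1\phi''(r)\sigma(s-r)\,dr.$$

Apply this with $s=\xi\cdot x/\|\xi\|_1$ to each phase-shifted cosine, and integrate in $\xi$.

(2) For the first claim, take $v=0$ or $v=\psi$. For the second, let $K>\|\psi\|_\theta$ and take $\kappa=(\varepsilon/K)^{1/\theta}$.

(3) By the Hahn–Banach theorem, the distance in $C(\Omega)$ to the convex set $\{\|v\|_{\mathcal B}\le2K\}$ is a supremum of affine functionals given by signed measures. By Fubini's theorem, the distance of an average of the $\psi_t$ is therefore at most $\varepsilon$. Multiply by the mass of $\varpi$. □

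### 2.2 Green's functions

The Markov property gives $U_{r,s}U_{s,t}=U_{r,t}$. The stochastic exponential has mean one and $q\ge0$, so we have the maximum principle

$$
\|U_{s,t}\varphi\|_\infty\le\|\varphi\|_\infty. \tag{6}
$$

From now on we fix

$$\theta=\frac{\alpha}{4(k+1)(\nu+3)}.$$

All our regularity comes from letting each particle move freely for a time of its own.

**Lemma 2.** *There is $C_1\ge1$ with the following property. Let $R\subset\{1,\dots,N\}$, let $l_j\ge0$ be integers, let $F$ be bounded and Borel, and put*

$$
\psi(x)=\int F(y_R)\prod_{j\in R}G_j(2^{-l_j-1},x_j,dy_j). \tag{7}
$$

*Then $\|\psi\|_\theta\le C_1^{|R|+1}\,2^{\sum_jl_j/(4(k+1))}\|F\|_\infty$.*

The proof is in Appendix A.

## 3 Proof of the main theorems

### 3.1 Expanding the solution over a short time

Put $C_0=6e^22^{k+1}M$.

**Lemma 3.** *Let $0<t-s\le h\le1$, with $C_0h^{1/4}\le1/2$. Let $\varphi$ be a bounded Borel function of at most $r$ particles. Then $U_{s,t}\varphi=\sum_m\varphi_m$ is a countable sum. To each $m$ there correspond integers $n(m),L(m)\ge0$, a set $R(m)$ and a number $\omega_m\ge0$ with the following properties.*

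*(1) The function $\varphi_m$ depends only on $x_{R(m)}$. Also, $|R(m)|\le r+kn(m)$ and $\|\varphi_m\|_\infty\le\omega_m\|\varphi\|_\infty$.*

*(2) For every $n\ge0$,*

$$\sum_{n(m)=n}\omega_m2^{L(m)/4}\le2^r(C_0h^{1/4})^n.$$

*(3) If $s=0$, then $\varphi_m$ has the form of equation 7, with $R=R(m)$, $\|F\|_\infty\le\omega_m\|\varphi\|_\infty$ and*

$$\sum_jl_j\le r\log_2(1/t)+(k+1)L(m).$$

Here $n(m)$ counts interactions, and $L(m)$ records how close to time $s$ they occur. The proof is in Appendix B. We now fix $h\in(0,1]$ such that

$$C_1^kC_0h^{1/4}\le1/2.$$

This time step depends on neither $N$ nor $r$.

### 3.2 Barron norm estimate for one step

**Proposition 2.** *If $\varphi\in\mathcal F(r,K)$ and $0<t\le h$, then $\|U_{0,t}\varphi\|_\theta\le2C_1K(2C_1/t)^r$.*

*Proof.* By linearity, it suffices to treat a single function of at most $r$ particles, bounded by one. Lemmas 2 and 3 give

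$$
\|U_{0,t}\varphi\|_\theta\le\sum_mC_1^{r+kn(m)+1}\,t^{-r}\,2^{L(m)/4}\omega_m\le C_1\Big(\frac{2C_1}t\Big)^r\sum_{n\ge0}2^{-n}.\qquad\square
$$

### 3.3 Comparison estimates

Iterating the full expansion loses control of its coefficients. We therefore truncate it after each step and leave the remainder to the maximum principle.

**Proposition 3.** *Let $r\ge1$, $\varphi\in\mathcal F(r,2^r)$ and $0<t-s\le h$. Put $r'=(3k+1)r$. Then there is $\varphi'\in\mathcal F(r',2^{r'})$ with*

$$\|U_{s,t}\varphi-\varphi'\|_\infty\le2^{-r}.$$

*Proof.* Expand each summand of $\varphi$ by Lemma 3, and keep the terms with $n(m)\le3r$. Each retained term involves at most $r'$ particles. Their supremum norms add up to at most $2^r\cdot2^{r+1}\le2^{r'}$. The discarded terms add up to at most $2^r\cdot2^r\sum_{n>3r}2^{-n}=2^{-r}$. □

### 3.4 Proof of Theorem 1

We first show that, for $\varphi\in\mathcal F(k,1)$, $t>0$ and $0<\varepsilon<1$,

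$$
\mathcal K(U_{0,t}\varphi,\varepsilon)\le\Big(\frac2{\varepsilon\min\{1,t\}}\Big)^{Ce^{Ct}}. \tag{8}
$$

For $t\le h$, this follows from Proposition 2 with $r=k$ and Lemma 1(2).

For $t>h$, divide $[0,t]$ into $P=\lceil t/h\rceil$ intervals of equal length $\tau\in[h/2,h]$. Set

$$r_0=k+\lceil\log_2(4/\varepsilon)\rceil,\qquad r_j=(3k+1)^jr_0.$$

Start from $\varphi\in\mathcal F(r_0,2^{r_0})$ and apply Proposition 3 on the last $P-1$ intervals, going backward in time. With $r=r_{P-1}$, this produces $\tilde\varphi\in\mathcal F(r,2^r)$. By equation 6,

$$
\|U_{0,t}\varphi-U_{0,\tau}\tilde\varphi\|_\infty\le\sum_{j\ge0}2^{-r_j}\le2^{1-r_0}\le\varepsilon/2.
$$

Since $\tau\ge h/2$, Proposition 2 gives $\|U_{0,\tau}\tilde\varphi\|_\theta\le C^r$. Hence

$$\mathcal K(U_{0,t}\varphi,\varepsilon)\le(2C^r/\varepsilon)^{1/\theta}.$$

As $r\le Ce^{Ct}\log(2/\varepsilon)$, this proves equation 8. It also shows that $U_{0,t}\varphi$ is a uniform limit of Barron functions on $\Omega$, and so is continuous there.

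Apply equation 8 to $U_{0,T}g$ with accuracy $\varepsilon/2$. In $\int_0^TU_{0,t}f(t,\cdot)\,dt$, the times $t\le\varepsilon/4$ contribute at most $\varepsilon/4$. For the other times, use equation 8 with accuracy $\varepsilon/(8(1+T))$ and then Lemma 1(3). This approximates the remaining integral within $\varepsilon/4$, at a cost of at most

$$2T\big(64(1+T)\varepsilon^{-2}\big)^{Ce^{CT}}.$$

Enlarging $C$ gives equation 4. For the width, use this estimate with accuracy $\varepsilon/2$, apply Proposition 1, and enlarge $C$ once more. □

### 3.5 Proof of Theorem 2

Let $T=\max\{1,\mu^{-1}\log(4/(\mu\varepsilon))\}$. By equation 6, the ranges $t\le\varepsilon/4$ and $t\ge T$ each contribute at most $\varepsilon/4$ to $\int_0^\infty e^{-\mu t}U_{0,t}f\,dt$.

On the remaining range, use equation 8 with accuracy $\varepsilon\min\{1,\mu\}/4$. Lemma 1(3) with $H=1/\mu$ gives

$$
\mathcal K(u,\varepsilon)\le\frac2\mu\Big(\frac{32}{\varepsilon^2\min\{1,\mu\}}\Big)^{Ce^{CT}}.
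$$

Since $e^{CT}\le C_\mu\varepsilon^{-C/\mu}$, the theorem follows. □

Theorem 3 is proved in Appendix C.

## 4 Conclusion and future works

For the particle systems considered here, few-body structure can replace all regularity of the interactions. At each fixed time, two-layer networks approximate the solution at a polynomial cost that does not depend on the dimension. This holds even though the Barron norm of the solution itself can be unbounded in $d$. Three questions remain open.

- Does Theorem 1 persist when the diffusion matrix of one particle depends on other particles? Girsanov's formula is then unavailable.
- Can singular forces, such as the Coulomb force, be included?
- Which mixing assumptions keep $\gamma$ bounded as $T\to\infty$?

## References

- [GF] *Representation of solutions of second-order linear equations in Barron space via Green's functions.* Manuscript.
- A. R. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
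- T. Bodineau, I. Gallagher, L. Saint-Raymond (2016). The Brownian motion as the limit of a deterministic system of hard-spheres. *Invent. Math.* 203.
- H.-J. Bungartz, M. Griebel (2004). Sparse grids. *Acta Numer.* 13.
- Z. Chen, J. Lu, Y. Lu (2021). On the representation of solutions to elliptic PDEs in Barron spaces. arXiv:2106.07539.
- Z. Chen, L. Huang, M. Yang, S. Zhou (2026). Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381.
- J.-H. Choi, H. Lim, J. Seo, Y.-J. Sim, C. Song (2026). Fractional parabolic partial differential equations in anisotropic spectral Barron spaces: regularity and neural approximation. arXiv:2607.27781.
- A. Daniely (2017). Depth separation for neural networks. *COLT*.
- D. Dereudre, S. Rœlly (2005). Propagation of Gibbsianness for infinite-dimensional gradient Brownian diffusions. *J. Stat. Phys.* 121.
- W. E, C. Ma, L. Wu (2022). The Barron space and the flow-induced function spaces for neural network models. *Constr. Approx.* 55.
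- W. E, S. Wojtowytsch (2022). Some observations on high-dimensional partial differential equations with Barron data. *MSML*.
- A. Jentzen, D. Salimova, T. Welti (2021). A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. *Commun. Math. Sci.* 19.
- S. Ji, X. Wang (2026). Variable-coefficient parabolic equations and finite-horizon Hamilton–Jacobi–Bellman equations in augmented spectral Barron spaces. arXiv:2609.00529.
- N. V. Krylov (2007). Parabolic and elliptic equations with VMO coefficients. *Comm. PDE* 32.
- N. V. Krylov, M. V. Safonov (1981). A certain property of solutions of parabolic equations with measurable coefficients. *Math. USSR Izv.* 16.
- R. A. Minlos, S. Rœlly, H. Zessin (2000). Gibbs states on space-time. *Potential Anal.* 13.
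- A.-S. Sznitman (1991). Topics in propagation of chaos. *Lecture Notes in Math.* 1464.
- D. S. Wild, Á. M. Alhambra (2023). Classical simulation of short-time quantum dynamics. *PRX Quantum* 4.

## A Proof of Lemma 2

Assume $\|F\|_\infty\le1$. Write $p=|R|$, $\tau_j=2^{-l_j-1}$ and $Q=(\nu+3)/\alpha$.

Let $\eta_\delta$ be a standard mollifier on $\mathbb R^\nu$, supported in the ball of radius $\delta$. For integers $a\ge0$, set $\delta_{j,a}=(\tau_j2^{-a})^{1/\alpha}$. Let $K_{j,a}$ be the convolution of $G_j(\tau_j,\cdot,dy)$ with $\eta_{\delta_{j,a}}$ in the starting point. By equation 2,

$$\|K_{j,a}(x,\cdot)-G_j(\tau_j,x,\cdot)\|_{TV}\le\Lambda2^{-a}.$$

The kernels $E_{j,0}=K_{j,0}$ and $E_{j,a}=K_{j,a}-K_{j,a-1}$ therefore sum to $G_j(\tau_j,\cdot,\cdot)$. They satisfy

$$
\|E_{j,a}(x,\cdot)\|_{TV}\le C2^{-a},\qquad\|\partial_x^\beta E_{j,a}(x,\cdot)\|_{TV}\le C2^{Q(a+l_j)}\quad(|\beta|\le\nu+3).
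$$

Thus $\psi=\sum_{\mathbf a}\psi_{\mathbf a}$, where $\mathbf a=(a_j)_{j\in R}$ and $\psi_{\mathbf a}=\int F\prod_jE_{j,a_j}$. We have $\|\psi_{\mathbf a}\|_\infty\le C^p2^{-|\mathbf a|}$.

Multiply $\psi_{\mathbf a}$ by $\prod_{j\in R}\chi(x_j)$, where $\chi\in C_c^\infty(\mathbb R^\nu)$ equals one on $[-1,1]^\nu$. Integrating by parts up to $\nu+3$ times in each block, we bound the Fourier transform of the product by

$$C^p\prod_{j\in R}2^{Q(a_j+l_j)}(1+|\xi_j|)^{-\nu-3}.$$

Since $1+\|\xi\|_1\le\prod_j(1+\|\xi_j\|_1)$, Lemma 1(1) gives

$$\|\psi_{\mathbf a}\|_{\mathcal B}\le C^{p+1}2^{Q(|\mathbf a|+\sum_jl_j)}.$$

Now $\theta Q=1/(4(k+1))$ and $\theta+\theta Q\le1/2$. By Lemma 1(2),

$$\|\psi_{\mathbf a}\|_\theta\le C^{p+1}2^{-|\mathbf a|/2}\,2^{\sum_jl_j/(4(k+1))}.$$

Summing over $\mathbf a$ contributes a further factor $C^p$. □

## B Proof of Lemma 3

Let $\varphi$ depend on $x_S$, with $|S|\le r$, and assume $\|\varphi\|_\infty\le1$.

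**Step 1: coupling constants.** Write $b_0=q$. For $0\le i\le N$, fix decompositions $b_i=\sum_Jb_{i,J}$ as in Assumptions 2, and discard zero terms.

Let $l_*\ge0$ be the integer with $2^{-l_*-1}<t-s\le2^{-l_*}$. The intervals

$$I_l=(s+2^{-l-1},\,s+2^{-l}]\cap(s,t],\qquad l\ge l_*,$$

partition $(s,t]$. A *term at $i$* is a triple $\iota=(i,J,l)$, and we call $l$ its *level*. Put

$$b_\iota=b_{i,J}\mathbf 1_{I_l},\qquad w_\iota=|I_l|^{1/2}\sup|b_{i,J}|.$$

For every $i$,

$$
\sum_{\iota\text{ at }i}w_\iota2^{l/4}\le M\sum_{l\ge l_*}2^{-1/2-l/4}\le6Mh^{1/4}. \tag{9}
$$

For a finitely supported complex family $z=(z_\iota)$, put $b_i^z=\sum_{\iota\text{ at }i}z_\iota b_\iota$ and

$$
Z(z)=\exp\Big(\sum_{i\ge1}\int_s^tb_i^z\cdot dW_i-\frac12\sum_{i\ge1}\int_s^tb_i^z\cdot b_i^z-\int_s^tb_0^z\Big),
$$

where the dot product is bilinear.

The modulus of $Z(z)$ is the stochastic exponential of $\sum_{i\ge1}\int\operatorname{Re}b_i^z\cdot dW_i$, multiplied by

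$$\exp\Big(\frac12\sum_{i\ge1}\int|\operatorname{Im}b_i^z|^2-\int\operatorname{Re}b_0^z\Big).$$

Since $|I_l|\le1$, it follows that

$$
\mathbb E|Z(z)|\le\exp\Big(\rho_0+\frac12\sum_{i\ge1}\rho_i^2\Big),\qquad\rho_i=\sum_{\iota\text{ at }i}|z_\iota|w_\iota. \tag{10}
$$

The integrands are bounded, so $\mathbb E_{s,x}[\varphi(X(t))Z(z)]$ is entire in any finite set of the variables $z_\iota$. For a finitely supported multi-index $m=(m_\iota)$, let $\varphi_m(x)$ be the coefficient of $z^m$. Put

$$n_i=\sum_{\iota\text{ at }i}m_\iota,\qquad n=n(m)=\sum_in_i,\qquad L(m)=\sum_{\iota=(i,J,l)}m_\iota\,l.$$

Apply Cauchy's formula on $|z_\iota|=m_\iota/(n_iw_\iota)$ for $m_\iota>0$, setting the other variables to zero. At most $n$ of the $\rho_i$ are nonzero, and these equal one. So the right-hand side of equation 10 is at most $e^n$. Using $n_i^{n_i}\le e^{n_i}n_i!$ and $m_\iota^{m_\iota}\ge m_\iota!$, we get

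$$
\|\varphi_m\|_\infty\le\omega_m:=e^{2n}\prod_in_i!\prod_\iota\frac{w_\iota^{m_\iota}}{m_\iota!}. \tag{11}
$$

**Step 2: only connected indices contribute.** Let $R=R(m)$ be the smallest set that contains $S$ and satisfies the following condition: if $m_{(i,J,l)}>0$ and $i\in R\cup\{0\}$, then $J\subset R$. Clearly $|R|\le r+kn$. Call $m$ *connected* if every term in its support is at an index in $R\cup\{0\}$.

Let $z$ be supported in $\operatorname{supp}m$. Factor $Z=Z_{\rm in}Z_{\rm out}$, according to whether or not $i\in R\cup\{0\}$. The variable $\varphi(X(t))Z_{\rm in}$ depends only on the paths $(X_j,W_j)_{j\in R}$.

Condition on these entire paths. By independence, the $W_i$ with $i\notin R$ remain Brownian motions. Thus $Z_{\rm out}$ is a stochastic exponential with bounded integrand, and its conditional mean is one.

The expectation therefore does not depend on the variables $z_\iota$ at indices outside $R\cup\{0\}$, and it depends on $x$ only through $x_R$. In particular, $\varphi_m=0$ unless $m$ is connected. We retain only connected indices. This proves (1).

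**Step 3: counting.** The factor $\prod_in_i!/\prod_\iota m_\iota!$ counts the ways of arranging, for each $i$, the terms of $m$ at $i$ in an ordered list.

Explore a connected family of lists by means of a queue. The queue starts with $0$ and the elements of $S$. When an index is processed, read its list and append all indices not seen before, in a fixed order. At most $r+1+kn$ indices are processed, and every list is read.

After padding with zeros, the successive list lengths are $r+1+kn$ nonnegative integers with sum $n$. There are at most $2^{r+(k+1)n}$ such sequences. Once the sequence is fixed, the $n$ terms are chosen one after another, and the index at which each is chosen is determined by the previous choices. By equation 9,

$$
\sum_{n(m)=n}\omega_m2^{L(m)/4}\le e^{2n}\,2^{r+(k+1)n}\,(6Mh^{1/4})^n.
$$

This is (2).

**Step 4: summation.** Take $z_\iota=1$ for levels $l\le\ell$, and $z_\iota=0$ otherwise. As $\ell\to\infty$, the variables $Z(z)$ converge in probability to the exponential in Definition 1. For fixed $N$ they are bounded in $L_2$, so they also converge in $L_1$. By (2), $\sum_m\|\varphi_m\|_\infty<\infty$. Passing to the limit in the Taylor series gives $U_{s,t}\varphi=\sum_m\varphi_m$.

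**Step 5: free initial motion.** Let $s=0$ and let $m$ be connected. For $j\in R$, let $l_j$ be the largest level of a term $(i,J,l)\in\operatorname{supp}m$ with $j\in J\cup\{i\}$. If there is no such term, then $j\in S$, and we put $l_j=l_*$. Each term involves at most $k+1$ particles, and $l_*\le\log_2(1/t)$. Therefore

$$\sum_jl_j\le r\log_2(1/t)+(k+1)L(m).$$

Put $\tau_j=2^{-l_j-1}<t$. For $z$ supported in $\operatorname{supp}m$, the variable $\varphi(X(t))Z(z)$ involves particle $j$ only through $X_j$ and the increments of $W_j$ after time $\tau_j$. Independence and the Markov property give

$$
\mathbb E_{0,x}[\varphi(X(t))Z(z)]=\int H(z,y_R)\prod_{j\in R}G_j(\tau_j,x_j,dy_j).
$$

Here $H(z,y_R)$ is the same expectation for independent particles started at $(\tau_j,y_j)$, $j\in R$.

Equation 10 holds for this system too, since its proof used only the pathwise bounds on the adapted integrands. Hence the coefficient $F$ of $z^m$ in $H$ satisfies the bound in equation 11. Exchanging the Cauchy integral with the integral in $y_R$ proves (3). □

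## C Proof of Theorem 3

For a bounded Borel function $\psi(x,y)$ on $\Omega$, define the polynomial

$$
\langle\psi\rangle(\zeta)=\int_{[-1,1]^n}\psi(x,0)\prod_{j=1}^n\frac{1+\zeta\cos\pi x_j}2\,dx.
$$

For $\zeta\in[-1,1]$, this is an average against a probability measure.

**Step 1: a test for the Barron norm.** We claim that

$$
|\langle v\rangle(\zeta)|\le\|v\|_{\mathcal B}\quad\text{for all complex }|\zeta|\le1. \tag{12}
$$

On $[-1,1]$ we have $\sigma(s)=(1-|s-1|)_+$. This is a translate of the Fourier transform of a probability measure. So a neuron with $\|w\|_1+|w_0|=1$ is an average of plane waves of modulus one on $\Omega$. It suffices to show that

$$
|A(\xi)|+|B(\xi)|\le1,\qquad A(\xi)=\frac{\sin\xi}\xi,\quad B(\xi)=\frac12\int_{-1}^1\cos(\pi x)\cos(\xi x)\,dx,
$$

because $\langle e^{i\xi\cdot x}\rangle=\prod_j(A(\xi_j)+\zeta B(\xi_j))$.

As $\cos\pi x$ has mean zero, $|B|\le\frac12\int_{-1}^1(1-\cos\xi x)\,dx=1-A$. This settles the case $A\ge0$. If $A<0$, then $|\xi|>\pi$, and $|A|+|B|\le1/\pi+2/\pi<1$. Equation 12 follows.

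For $|\operatorname{Im}\phi|\le1$ we have $|\frac12\sin\phi|\le1$. Shifting the contour shows that the Fourier coefficient of $\langle v\rangle(\frac12\sin\phi)$ at frequency $2j$ has modulus at most $e^{-2j}\|v\|_{\mathcal B}$.

Now suppose $|\langle\psi\rangle-\Phi|\le\eta$ on $[-1,1]$, and let $a_j$ be the corresponding coefficient of $\Phi(\frac12\sin\phi)$. Comparing coefficients gives

$$
\mathcal K(\psi,\varepsilon)\ge(|a_j|-\varepsilon-\eta)\,e^{2j}\qquad(j\ge0,\ \varepsilon\ge0). \tag{13}
$$

**Step 2: a synchronized population.** Let $V$ solve the McKean–Vlasov equation

$$
dV=-8\varrho(t)\sin V\,dt+\sqrt2\,dW,\qquad V(0)=0,\qquad\varrho(t)=\mathbb E\cos V(t).
$$

It is well posed because its kernel is bounded and Lipschitz (Sznitman, 1991). By symmetry, $\mathbb E\sin V=0$.

We claim that $\varrho\ge1/4$ at all times. Let $\chi(V)=e^{1-\cos V}$ and $c=\cos V$. As long as $\varrho\ge1/4$,

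$$
\chi''-8\varrho\sin V\,\chi'+\chi=e^{1-c}(1+c)\big(1-(8\varrho-1)(1-c)\big)\le(1+c)\,ce^{1-c}\le2.
$$

Since $\chi(0)=1$, Itô's formula gives $\mathbb E\chi(V)\le2$ during this time. Jensen's inequality then gives $\varrho\ge1-\log2>1/4$. The claim follows by continuity.

Define $\Theta$ and $\lambda$ by

$$
\Theta'=\varrho^2\big(\Theta+\tfrac12e^{-\pi^2t}\big),\quad\Theta(0)=0,\qquad\lambda=\sqrt{1+\Theta^2/4}.
$$

Because $1/16\le\varrho^2\le1$, the function $\lambda$ is increasing. With absolute constants $c,C>0$,

$$
\lambda(t)\ge ce^{t/16},\qquad\lambda(t+1)\le C\lambda(t). \tag{14}
$$

**Step 3: the limit $n\to\infty$.** Fix $\zeta\in[-1,1]$. Start the diffusion generated by $\mathcal L_n$ at $y=0$, with independent $x_j$ of density $\frac12(1+\zeta\cos\pi x)$ on $[-1,1]$. The $x_j$ move independently, and

$$\mathbb E\cos\pi x_j(t)=\tfrac\zeta2e^{-\pi^2t}.$$

The function $Y=\arctan(\zeta\Theta)$ satisfies

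$$Y'=\varrho^2\big(\cos Y\sin Y+\tfrac\zeta2e^{-\pi^2t}\cos^2Y\big).$$

Let $V_i$ be the copy of $V$ driven by the Brownian motion of $y_i$, and put $\tilde y_i=Y+V_i$. Then $\mathbb E\cos\tilde y_i=\varrho\cos Y$ and $\mathbb E\sin\tilde y_i=\varrho\sin Y$.

The drift of $y_i$ is

$$8(\bar s\cos y_i-\bar c\sin y_i)+\bar c\,\bar s+\bar p\,\bar c^{\,2}.$$

The drift of $\tilde y_i$ is the same expression, evaluated at $\tilde y_i$, with the three averages replaced by the three expectations just computed.

This expression is Lipschitz in $y_i$ and in the averages. Averages of $n$ independent bounded variables deviate from their means by $O(n^{-1/2})$ in $L_1$. By exchangeability and Gronwall's inequality, $\mathbb E|y_i(t)-\tilde y_i(t)|\le Ce^{Ct}n^{-1/2}$. Consequently, uniformly in $\zeta\in[-1,1]$,

$$
\big|\langle U_{0,t}\bar c^{\,2}\rangle(\zeta)-\Phi_t(\zeta)\big|\le\min\{1,Ce^{Ct}n^{-1/2}\},\qquad\Phi_t(\zeta)=\frac{\varrho(t)^2}{1+\zeta^2\Theta(t)^2}. \tag{15}
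$$

The function $\Phi_t(\frac12\sin\phi)$ is a multiple of a Poisson kernel in $2\phi$. For $t>0$, its coefficient at frequency $2j$ is

$$
a_j(t)=\frac{\varrho^2}\lambda\Big(\frac{\lambda-1}{\lambda+1}\Big)^j\ge\frac{e^{-2j/(\lambda-1)}}{16\lambda}. \tag{16}
$$

**Step 4: the parabolic equation.** Put $\lambda=\lambda(T)$ and $\varepsilon'=\varepsilon+Ce^{CT}n^{-1/2}$. If $32\lambda\varepsilon'\le1$, take

$$j=\Big\lfloor\frac{\lambda-1}2\log\frac1{32\lambda\varepsilon'}\Big\rfloor.$$

Equation 16 gives $a_j(T)\ge2\varepsilon'$. By equations 13 and 15,

$$
\mathcal K(u_n(0,\cdot),\varepsilon)\ge\varepsilon'e^{2j}\ge c_T\big(\varepsilon+Ce^{CT}n^{-1/2}\big)^{-(\lambda-2)}.
$$

By equation 14, we can choose $T_0$ such that $(\lambda(T)-2)/2>e^{T/20}$ for $T\ge T_0$. Letting $n\to\infty$ gives the first claim of part (1). Taking $\varepsilon=0$ gives the second.

**Step 5: the elliptic equation.** By equation 15 and dominated convergence, $\langle u_n\rangle$ converges uniformly on $[-1,1]$ to $\int_0^\infty e^{-\mu t}\Phi_t\,dt$. The corresponding coefficients are

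$$a_j=\int_0^\infty e^{-\mu t}a_j(t)\,dt,$$

and the integrand is positive.

For $j\ge1$, choose $t_j$ with $\lambda(t_j)=j+1$. By equation 14, $t_j\le16\log j+C$, and $j+1\le\lambda\le Cj$ on $[t_j,t_j+1]$. Integrating equation 16 over this interval gives $a_j\ge c_\mu j^{-1-16\mu}$.

For small $\varepsilon$, take $j=\lfloor(c_\mu/(2\varepsilon))^{1/(1+16\mu)}\rfloor$, so that $a_j\ge2\varepsilon$. Equation 13 yields $\liminf_n\mathcal K(u_n,\varepsilon)\ge\varepsilon e^{2j}$. After adjusting $c_\mu$, this proves part (2). □

## D Remarks on VMO coefficients

We show that Theorems 1 and 2 of [GF] fail for uniformly continuous coefficients in dimension three.

Let $U=e^{-|x|^2/2}$. This is the average of $\phi(\omega\cdot x)$ over $\omega\in\mathbb S^2$, where $\phi(s)=(1-s^2)e^{-s^2/2}$. Similarly, $\Delta U$ is the average of $\phi''(\omega\cdot x)$. Every Schwartz function $\psi$ on $\mathbb R$ equals $\int\psi''(r)\sigma(\cdot-r)\,dr$. Hence $U$ and $\Delta U$ are Barron functions on all of $\mathbb R^3$.

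Choose $\chi\in C_c^2(B_1(2e_1))$ such that $\partial_1^2\chi$ has unbounded variation on the $x_1$-axis. For small $\delta>0$ and $0\le t\le1$, put

$$u=U+\delta t\,\partial_1\chi,\qquad p=Du,\qquad r=\delta(\chi e_1-tD\partial_1\chi).$$

On $B_1(2e_1)$, where $|p|$ is bounded below, let

$$
A=I+\frac{r\otimes p+p\otimes r}{|p|^2}-\frac{(r\cdot p)\,p\otimes p}{|p|^4},
$$

and let $A=I$ elsewhere. Extend $A$ constantly in time outside $[0,1]$. This matrix is symmetric, close to $I$ and uniformly continuous, hence VMO.

By construction, $ADu=p+r=DU+\delta\chi e_1$. Therefore, for $0<t<1$,

$$\partial_tu-\operatorname{div}(ADu)=-\Delta U,\qquad u(0,\cdot)=U.$$

At $t=1$ we also have the elliptic equation

$$-\operatorname{div}(ADu)+u=U-\Delta U.$$

In both problems the data are Barron functions with rapid spatial decay, and the solution is continuous. However, the derivative of a Barron function along a line has locally bounded variation. This fails for $u(1,\cdot)$ on the $x_1$-axis, so $u(1,\cdot)$ is not a Barron function.

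The argument in [GF] breaks at its Lemma 2: substituting piecewise constant coefficients into a Gaussian does not produce the Green's function of the piecewise constant operator. No result of [GF] is used in our proofs.
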